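# Beam Scheduling for Moving Hidden Markov Targets: A log log P Law for Observable Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the scheduling of one beam among $P$ independent finite-state Markov targets that keep moving when they are not observed. The beam earns a nonnegative, state-dependent reward from the target it observes, over a finite horizon with arbitrary discounting. Suppose each sensor is $\gamma$-observable, that is, it preserves at least a fraction $\gamma$ of the $\ell_1$ distance between state distributions. For fixed $\gamma$, we construct a policy that uses polynomially many arithmetic operations and comes within a factor $O(\log\log P)$ of the best policy with noise-free sensors. The factor does not depend on the dynamics, priors, number of states, or horizon. For each fixed $\gamma<1$, examples whose state spaces grow with $P$ show that no policy achieves a smaller order against this benchmark. Without observability, the optimal reward is NP-hard to approximate within $P^{1-\epsilon}$.**

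***Index Terms*—Approximation algorithms, beam scheduling, hidden Markov models, observability, restless bandits.**

## I. Introduction and Problem Formulation

Suppose a radar with one steerable beam is responsible for $P$ targets, each described by a hidden Markov model (HMM). At every instant all targets move, and one of them is measured in noise. Krishnamurthy and Evans [8] made this scheduling problem decouple by freezing the estimates of the unobserved targets, so that Gittins indices apply. They supported the approximation by appealing to slow motion, and noted that the decoupling is lost without it. They also proposed certainty-equivalent rules, designed for the fully observed chains, to avoid solving partially observed problems.

This paper addresses the question behind both approximations: *How well can moving, noisily observed targets be scheduled using one filter per target and a plan computed as if there were no noise?* For sensors with a fixed observability constant, we determine the worst-case loss relative to noise-free scheduling up to a constant factor.

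### A. Model

There are $P\ge2$ independent targets and $T$ time slots $k=0,\dots,T-1$. The state $s_k^{(p)}$ of target $p$ is a finite Markov chain with transition matrix $A^{(p)}$ and initial distribution $x_0^{(p)}$. It evolves in every slot, whatever the beam does.

A policy $\mu$ chooses a target $u_k$ from past measurements and its own random coins. If $u_k=p$, the measurement $y_k$ is drawn independently from row $s_k^{(p)}$ of a finite stochastic matrix $B^{(p)}$. There is no other feedback. The objective is to maximize

$$J_\mu=\mathbf E\Big[\sum_{k=0}^{T-1}w_k\,R\big(s_k^{(u_k)},u_k\big)\Big],\qquad R\ge0,\quad w_k\ge0. \tag{1}$$

Discounting is the case $w_k=\beta^k$. Let $J^*$ be the optimal value, and $J^\circ$ the optimal value when every $B^{(p)}$ is replaced by the identity. Noise can be simulated, so $J^*\le J^\circ$.

We write $R(p)$ for the reward vector of target $p$, a prime for transposition, and $|v|$ for the $\ell_1$ norm. Inequalities between vectors are entrywise.

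### B. Sensor Assumption

Let $0<\gamma\le1$. Following [3] and [6], call $B$ *$\gamma$-observable* if

$$|B'x-B'\bar x|\ge\gamma\,|x-\bar x|\quad\text{for all distributions }x,\bar x. \tag{2}$$

A sensor that reports the true state with probability at least $1-\eta>1/2$ has $B=(1-\eta)I+\eta\tilde B$ with $\tilde B$ stochastic. It is therefore $(1-2\eta)$-observable, however its errors are distributed. We assume nothing about the transition matrices.

### C. Earlier Work

Problem (1) is a restless bandit in the sense of Whittle [14]. General restless bandits are PSPACE-hard [12], and [11] surveys the field. Index policies for two-state arms with noisy measurements are studied in [9] and [10].

The closest guarantee known to us is that of Guha, Munagala, and Shi [7]. They obtain a $(2+\epsilon)$-approximation of the average reward for positively correlated two-state chains whose state is revealed exactly when played. They extend it to a class defined by monotonicity conditions. We know of no earlier multiplicative guarantee, better than order $P$, for one beam, arbitrary dynamics, and general observable sensors.

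Quasipolynomial planning algorithms with additive error exist for partially observed problems under observability [6] and under the weaker condition of decodability [1]. They do not give efficient algorithms for (1). The joint state space is exponential in $P$, and each measurement says nothing about $P-1$ of its coordinates.

### D. Summary of Main Results

1) Sections II and III construct, for $\gamma$-observable sensors, a policy with
$$J_\mu\ge \frac{J^\circ}{C\gamma^{-4}\log(2+\gamma^{-1}\log P)},$$
where $C$ is an absolute constant (Theorem 1). It uses polynomially many arithmetic operations in the model size, $T$, and $1/\gamma$.

2) Section IV-A gives examples with $J^\circ/J^*=\Omega(\log\log P)$ for any fixed positive sensor error rate (Theorem 2). Thus, for fixed $0<\gamma<1$, the worst ratio $J^\circ/J^*$ over all $\gamma$-observable models is $\Theta(\log\log P)$.

3) Section IV-B shows that, without observability, $J^*$ is NP-hard to approximate within $P^{1-\epsilon}$. This holds even for sensors that hide only two bits (Theorem 3).

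The constant $C$ is very large and has not been optimized. The results concern growth rates and do not give useful numerical bounds for small systems.

## II. A Noise-Free Plan and a Filter That Follows It

### A. Solution Methodology

The construction has three steps.

1) A linear program produces a noise-free plan for each target. After each look, the plan uses the exact state to set the *due time* of the next look.

2) A filter treats the due time as a hidden variable. In a short run of measurements it proposes and tests a due time. If the test succeeds, the target may *sleep* until then.

3) Targets that are awake share the beam through a first-in, first-out queue.

Step 2 is the main difficulty. Repeating a noisy query, as in [4], does not identify a state that changes between queries. Moreover, the reward may be carried by extremely improbable trajectories, so a small average error probability is not enough. Our test has an error bound that holds on every trajectory, and it never has to identify the state.

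The following parameters are used throughout:

$$\begin{gathered}
\alpha=\gamma^2/4,\qquad \theta=1/2000,\qquad \Lambda=\lfloor\log_2P\rfloor+1,\\
L=\Big\lceil\frac{32\Lambda}{\alpha}\ln(32P^2\Lambda)\Big\rceil,\qquad \delta=\frac1{24\Lambda L},\\
\ell=\Big\lceil\frac{2}{\gamma^2}\ln\frac1\delta\Big\rceil,\qquad h=\Big\lceil\frac{16}{\alpha}\ln\frac1\theta\Big\rceil,\qquad K=h(\ell+1).
\end{gathered}\tag{3}$$

Note that $\delta\le\alpha/64$ and $K=O(\gamma^{-4}\log(2+\gamma^{-1}\log P))$.

A *round* consists of $\ell+1$ slots, and a *block* of $h$ rounds. Slot $z$ lies in block $n(z)=\lfloor z/K\rfloor$. By appending slots of weight zero, we assume that $K$ divides $T$. The superscript $(p)$ is dropped when only one target is involved.

### B. Linear Programming Relaxation

A *plan* for a target consists of a distribution $(c_z)_{0\le z<P}$ and nonnegative vectors $v_{k,z}$, for $0\le k<T$ and $k<z\le k+P$, such that

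$$v_k\triangleq\sum_zv_{k,z}=c_k(A')^kx_0+\sum_{j<k}(A')^{k-j}v_{j,k}. \tag{4}$$

Variables outside these ranges are zero. As in the relaxations of [7] and [14], we couple the targets only through expected beam usage:

$$J_{\rm LP}=\max\sum_{p,k}w_kR(p)'v_k^{(p)}\quad\text{subject to (4) and}\quad\sum_p|v_k^{(p)}|\le2\ \text{ for all }k. \tag{5}$$

*Lemma 1:* Consider a scheduler with noise-free sensors that may observe several targets at once, but observes at most one in expectation in each slot. Its reward is at most $J_{\rm LP}$. In particular, $J^\circ\le J_{\rm LP}$.

*Proof:* Add a look at target $p$ at every time $k\equiv p\pmod P$, also beyond the horizon, and ignore its result. The reward does not decrease, and each slot now has at most two expected looks.

Fix $p$, and condition on the scheduler's coins and the paths of the other targets. The first look at $p$ then occurs at a fixed time less than $P$. After a look at time $k$, the next look occurs at a time in $(k,k+P]$ determined by $s_0,\dots,s_k$.

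Let $c_z$ be the probability that the first look is at $z$. Let $v_{k,z}(i)$ be the probability of a look at $k$ that finds state $i$ and is followed by the next look at $z$. Decomposing according to the previous look and using the Markov property gives (4). These linear equations are preserved when the conditioning is averaged out. □

Fix an optimal solution of (5). For each target it defines a Markov chain $(s_k,Z_k)$, where $Z_k\in[k,k+P)$ is the due time:

- $Z_0$ has law $c$ and is independent of $s_0$.
- If $Z_k>k$, then $Z_{k+1}=Z_k$.
- If $Z_k=k$ and $s_k=i$, then $Z_{k+1}=z$ with probability $v_{k,z}(i)/v_k(i)$, independently of the state transition. Take $z=k+1$ if $v_k(i)=0$.

Induction using (4) shows that $\Pr(s_k=i,Z_k=k)=v_k(i)$.

Our filter maintains an *extended information state* $\pi_k(i,z)$, which is a distribution on pairs of states and due times. Its *prediction* to time $t\ge k$ is the law of $(s_t,Z_t)$ when this chain starts from $\pi_k$ at time $k$. For the same chain, define the vector

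$$\pi_k[t](i)\triangleq\Pr(s_t=i,\ Z_t=t). \tag{6}$$

This is a linear function of $\pi_k$ with nonnegative coefficients.

### C. Proposing and Testing a Due Time

Consider a round in slots $k,\dots,k+\ell$, and put $k^+=k+\ell+1$. Assume that $s_k$ is distributed as the state marginal of $\pi_k$.

We need two consequences of observability. Part b) below is known, up to the constant [1], and is related to a theorem of Dor [2]. We include a proof for completeness.

*Lemma 2:* Let $B$ be $\gamma$-observable.

a) For each set $G$ of states, there are a number $a$ and a vector $g$ with entries in $[0,1]$ such that $Bg=a\mathbf 1+\gamma\mathbf 1_G$.

b) There is a stochastic matrix $\Delta$, from measurements to states, with $(B\Delta)_{ii}\ge\alpha$ for all $i$.

Both can be found by linear programming.

*Proof:* a) By (2), the functional $B'v\mapsto\gamma\mathbf 1_G'v$ is well defined on $\{B'v:\mathbf 1'v=0\}$ and has norm at most $1/2$. The Hahn–Banach theorem represents it by a vector $g_0$ with entries in $[-1/2,1/2]$. Then $Bg_0-\gamma\mathbf 1_G$ is constant. Take $g=g_0+\mathbf 1/2$.

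b) First, $|B'v|\ge\gamma|v|/2$ for every $v$. This is clear if the entries of $v$ have one sign. Otherwise, apply a) to $G=\{i:v(i)>0\}$. Then $0\le a\le1-\gamma$, and

$$\gamma|v|=(2g-\mathbf 1)'B'v-(2a-1+\gamma)\mathbf 1'v\le2|B'v|.$$

Now give the entries of a distribution $x$ independent random signs. The preceding bound and two applications of the Cauchy–Schwarz inequality give

$$\frac\gamma2\le\sum_y\Big(\sum_ix(i)^2B_{iy}^2\Big)^{1/2}\le\Big(\sum_y\max_ix(i)B_{iy}\Big)^{1/2}.$$

So under every prior, some decoder is correct with probability at least $\alpha$. The minimax theorem gives $\Delta$. □

*1) Proposal:* Draw a state $\hat\imath$ from row $y_k$ of $\Delta$. Then draw a due time $\zeta$ from $\pi_k(\cdot\mid\hat\imath)$, taking $\zeta=k$ if $\hat\imath$ has zero mass. For $k\le t\le k^+$, define

$$\kappa_t^z=(A')^{t-k}\pi_k(\cdot,z),\qquad \rho_t^z(i)=\Pr(\zeta=z,\ s_t=i).$$

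Then $\rho_t^z=(A')^{t-k}\rho_k^z$. Lemma 2 gives $\rho_k^z\ge\alpha\kappa_k^z$. Put

$$G_t^z=\{i:\rho_t^z(i)\le2\kappa_t^z(i)\}. \tag{7}$$

A time $t\in\{k+1,\dots,k+\ell\}$ is *good* for $z$ if $s_t\in G_t^z$, and *bad* otherwise.

*2) Test:* At each of these $\ell$ times, take $(a_t,g_t)$ from Lemma 2 for the set $G_t^\zeta$, and draw a bit $b_t$ with mean $g_t(y_t)$. *Accept* $\zeta$ if

$$\sum_t(b_t-a_t)\ge\gamma\ell/2$$

and an independent fair coin shows heads. Otherwise reject it.

Given $\zeta$ and the whole state path, the bits are independent. Their means are $a_t+\gamma$ at good times and $a_t$ at bad times. Hoeffding's inequality and (3) therefore give, on every path,

$$\Pr(\text{accept}\mid\zeta,\text{path})\ \begin{cases}\le\delta/2&\text{if all times are bad},\\ \ge(1-\delta)/2&\text{if all times are good}.\end{cases} \tag{8}$$

Split $\rho_{k^+}^z=\tau^z+f^z+r^z$ according to three events: acceptance with at least one good time, acceptance with no good time, and rejection.

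*Lemma 3:* For each $z$ and each set $U$ of due times,

$$\tau^z\le\kappa_{k^+}^z, \tag{9}$$

$$f^z\le\tfrac\delta2\rho_{k^+}^z\le\delta r^z, \tag{10}$$

$$\sum_{z\in U}|\tau^z|\ge\frac{\alpha(1-\delta)}2\Big(\sum_{z\in U}|\kappa_k^z|-\frac12\Big). \tag{11}$$

*Proof:* Fix $z$. Let $\mathsf K$ and $\mathsf R$ be the measures on state paths obtained by starting the chain from $\kappa_k^z$ and $\rho_k^z$. Thus $\mathsf R$ is the joint law of the path and the event $\zeta=z$, and $\mathsf R\ge\alpha\mathsf K$.

Let $E$ be an event determined by the path from time $t$ onward. By (7) and the Markov property,

- $\mathsf R(E)\le2\mathsf K(E)$ if $E$ implies that $t$ is good;
- $\mathsf R(E)\ge2\mathsf K(E)$ if $E$ implies that $t$ is bad.

Apply the first inequality to the event that $t$ is the *last* good time and $s_{k^+}=i$. Summing over $t$ gives

$$\mathsf R(\text{some good time},\ s_{k^+}=i)\le2\kappa_{k^+}^z(i).$$

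The fair coin then gives (9). Inequality (10) follows from (8), because rejection has probability at least $1/2$ on every path.

Finally, decomposing by the last bad time gives $\mathsf K(\text{some bad time})\le|\rho_k^z|/2$. Hence

$$\mathsf R(\text{all times good})\ge\alpha\big(|\kappa_k^z|-|\rho_k^z|/2\big).$$

Apply (8), sum over $U$, and use $\sum_z|\rho_k^z|=1$ to obtain (11). □

### D. Sleep Rule and Filter Update

Let the round belong to block $n$. Call $z$ *reliable* if $n(z)>n$ and $|f^z|\le|\tau^z|$. Its *scale* is

$$j=\lfloor\log_2(n(z)-n)\rfloor\in\{0,\dots,\Lambda-1\}.$$

For each $j$, divide the blocks into consecutive groups of $2^j$, called *$j$-windows*. In the present round, scale $j$ is

- *likely* if the sum of $|\tau^z|$ over reliable $z$ of scale $j$ is at least $\alpha/(32\Lambda)$;
- *exhausted* if it was open in $L$ earlier rounds of this target in the current $j$-window;
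- *open* if it is likely and not exhausted.

Let $S$ be the set of reliable due times whose scales are open. It is known at the start of the round. The target sleeps until block $n(\zeta)$ if $\zeta\in S$ and $\zeta$ is accepted. Otherwise it stays awake. The *outcome* of the round is $(\zeta,\text{sleep})$ or $(\zeta,\text{stay})$. All other information from the round is discarded.

For $z\notin S$, reset $\tau^z=f^z=0$ and $r^z=\rho_{k^+}^z$. Let $\bar\pi$ be the prediction of $\pi_k$ to time $k^+$. Every $z\in S$ satisfies $z\ge k^+$, so $\bar\pi(\cdot,z)\ge\kappa_{k^+}^z$ for such $z$. By (9),

$$\lambda(i,z)\triangleq\bar\pi(i,z)-\tau^z(i)\ge0,\qquad \sum_z\lambda(i,z)=\sum_z\big(f^z(i)+r^z(i)\big). \tag{12}$$

Let $\lambda(z\mid i)$ be the normalized rows of $\lambda$. Rows of zero mass are never used. The update is

$$\pi_{k^+}(i,z)\ \propto\ \begin{cases}\tau^\zeta(i)\,\mathbb 1\{z=\zeta\}+f^\zeta(i)\,\lambda(z\mid i)&\text{after }(\zeta,\text{sleep}),\\ r^\zeta(i)\,\lambda(z\mid i)&\text{after }(\zeta,\text{stay}).\end{cases} \tag{13}$$

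Placing mass under a prescribed measure and carrying the remainder forward is in the spirit of the filling scheme [13].

*Lemma 4:* The round has the following properties.

a) The state marginal of $\pi_{k^+}$ is the law of $s_{k^+}$ given the outcome. Moreover, $\mathbf E\pi_{k^+}=\bar\pi$.

b) After a sleep decision, $\pi_{k^+}$ gives mass at least $1/2$ to the due time $\zeta$.

c) If scale $j$ is open, a sleep of scale $j$ occurs with probability at least $\alpha/(32\Lambda)$.

d) Suppose no scale is exhausted and $\pi_k$ gives mass at most $1/4$ to due times in block $n$. Then the target sleeps with probability at least $\alpha/16$.

*Proof:* Summing the right side of (13) over $z$ gives the joint probability of the outcome and $s_{k^+}=i$. Summing it over outcomes gives $\bar\pi$, by (12). This proves a). Parts b) and c) follow from the definitions of reliable and likely.

For d), apply (11) to $U=\{z:n(z)>n\}$, using the vectors before the reset. By (10), unreliable due times account for at most $\sum_z|f^z|\le\delta/2$ of this mass. Unlikely scales account for at most $\alpha/32$. The sleep probability is therefore at least

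$$\alpha(1-\delta)/8-\delta/2-\alpha/32\ge\alpha/16.\qquad\square$$

## III. Beam Scheduling

### A. Summary of the Algorithm

The scheduler first thins the solution of (5) at random. This device is familiar from contention resolution; see, for example, [5].

**Algorithm 1: Beam Scheduling for Moving Targets**

*Off-line:* Solve (5), and compute a decoder $\Delta$ for each sensor.

*Initialization:* Select each target independently with probability $\phi=\theta^2/K$. A selected target independently draws $z$ from $c$, sets $\pi_0$ to have state law $x_0$ and due time $z$, and sleeps until block $n(z)$. An unselected target sets $\pi_k\equiv0$ and never joins the queue.

*In each block $n$:*

1. Append to the queue all targets that wake in block $n$. Also append the target served in block $n-1$ if it is still awake.
2. Remove the head of the queue and *serve* it, that is, point the beam at it for the entire block. If the queue is empty, point anywhere and ignore the measurements.
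3. Run the rounds of Section II on the served target until it sleeps or the block ends. Ignore any remaining measurements.
4. Whenever a target is not being tested, advance its $\pi_k$ by prediction.

*Computational Complexity:* Program (5) has polynomial size. Each round involves at most $P$ candidate due times and $P\ell$ linear programs from Lemma 2. For each candidate, a forward recursion computes $\tau^z,f^z,r^z$. It tracks the state, the number of ones among the bits, and whether a good time has occurred. The total work is polynomial in the model size, $T$, and $1/\gamma$. Here arithmetic operations, comparisons, and draws from explicit distributions have unit cost.

### B. Performance Guarantee

The following theorem is our main result.

*Theorem 1:* If every $B^{(p)}$ is $\gamma$-observable, the policy $\mu$ of Algorithm 1 satisfies

$$\frac{\theta^2}{2K}J_{\rm LP}\le J_\mu\le J^*\le J^\circ\le J_{\rm LP},\qquad K=O\big(\gamma^{-4}\log(2+\gamma^{-1}\log P)\big). \tag{14}$$

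*Remark:* Since $K$ does not depend on $T$, the bound $J^*\ge\theta^2J^\circ/(2K)$ also holds for an infinite discounted horizon. For rational data, (5) approximates $J^*$ within the factor in (14), with a number of bit operations polynomial in the input length, $T$, and $1/\gamma$. ○

*Proof:* Only the first inequality remains to be proved. Fix a target $p$ and a slot $t$ with $\bar R=R(p)'v_t^{(p)}>0$, and put $n=n(t)$. We show that the expected unweighted reward collected from $p$ in slot $t$ is at least $\phi\bar R/2$. Multiplying by $w_t$ and summing then proves the theorem.

*Step 1: Change of measure.* At a round boundary $k$, let $\mathcal F_k$ be generated by the initial draws and all earlier outcomes. The identity of the next target to be tested is $\mathcal F_k$-measurable. Given $\mathcal F_k$, its outcome depends only on its own path and on fresh randomness.

By induction and Lemma 4a), the states of the selected targets are conditionally independent given $\mathcal F_k$. Their conditional laws are the state marginals of the $\pi_k^{(q)}$. Lemma 4a) also shows that each $\pi_k^{(q)}[t']$ is a martingale over round boundaries $k\le t'$. It has mean $\phi v_{t'}^{(q)}$ and changes only in rounds that test $q$.

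Let $M_k=R(p)'\pi_k^{(p)}[t]$. Define a probability measure $\mathbf Q$ on $\mathcal F_{nK}$ by the density $M_{nK}/(\phi\bar R)$. Since rewards are nonnegative,

$$\mathbf E\big[R(s_t^{(p)},p)\mid\mathcal F_{nK}\big]\ge M_{nK}.$$

The expected reward from $p$ in slot $t$ is thus at least

$$\phi\bar R\ \mathbf Q(p\text{ is served in block }n). \tag{15}$$

We must show that this probability is at least $1/2$.

The value $M_0$ depends only on the initial draws of $p$, and $M_k$ changes only in rounds of $p$. Under $\mathbf Q$, therefore, the other targets keep their independent initial laws, and their outcomes keep their conditional laws. Target $p$ is selected $\mathbf Q$-almost surely. All rounds considered below precede block $n$.

*Step 2: Target $p$ rarely oversleeps.* An initial sleep past block $n$ gives $M_0=0$, so it has $\mathbf Q$-probability zero.

Consider a round of $p$ starting at time $k$. The conditional $\mathbf Q$-probability of an outcome is obtained by applying $\pi\mapsto R(p)'\pi[t]/M_k$ to the unnormalized right side of (13). Suppose $z\in S$ and $n(z)>n$. The term containing $\tau^z$ then contributes zero, because its due time is later than $t$. By (10),

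$$\mathbf Q\big((z,\text{sleep})\mid\mathcal F_k\big)\le\delta\,\mathbf Q\big((z,\text{stay})\mid\mathcal F_k\big).$$

Summing over these $z$, the conditional probability of sleeping past block $n$ is at most $\delta$.

For a round in block $n'$, this probability is zero unless some open scale $j$ satisfies $n-n'<2^{j+1}$. For each $j$, such blocks meet at most three $j$-windows, and scale $j$ is open in at most $L$ rounds per window. So on every history, at most $3\Lambda L$ rounds carry any risk. Hence

$$\mathbf Q(p\text{ is asleep at the start of block }n\text{ and does not wake})\le3\Lambda L\delta=1/8. \tag{16}$$

*Step 3: Exhaustion is rare.* After a sleep of scale $j$, a target has no further round in the same $j$-window. A round in which $j$ is exhausted must therefore follow $L$ rounds in which $j$ was open and no such sleep occurred. For a given $q\ne p$, scale, and window, Lemma 4c) bounds the $\mathbf Q$-probability of this by $e^{-\alpha L/(32\Lambda)}$.

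Let $X$ be the event that some $q\ne p$ has a round with an exhausted scale during the $4P$ blocks before $n$. By (3),

$$\mathbf Q(X)\le4P^2\Lambda\,e^{-\alpha L/(32\Lambda)}\le1/8. \tag{17}$$

*Step 4: Few other targets are due.* For a block $m\le n$, let

$$H_m^q=\sum_{t':\,n(t')=m}\big|\pi_{mK}^{(q)}[t']\big|.$$

Call $q$ *hot* in block $m$ if $H_m^q>\theta$. By Lemma 4b) and the initialization, a target is hot in any block in which it wakes. By (5),

$$\sum_q\mathbf EH_m^q\le2K\phi=2\theta^2.$$

Take distinct targets $q_1,\dots,q_l\ne p$ and any blocks $m_1,\dots,m_l\le n$. The variables $H_{m_i}^{q_i}$ are terminal values of $\mathbf Q$-martingales. These martingales have independent initial values, and no two of them change in the same round. Their product is therefore a martingale, and

$$\mathbf E_{\mathbf Q}\prod_iH_{m_i}^{q_i}=\prod_i\mathbf EH_{m_i}^{q_i}.$$

Let $I$ be a set of $\#I$ blocks, none later than $n$. The indicator that $q$ is hot somewhere in $I$ is at most $\sum_{m\in I}H_m^q/\theta$. A union bound over sets of $l$ targets gives

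$$\mathbf Q(\text{at least }l\text{ targets other than }p\text{ are hot in }I)\le(2\theta\,\#I)^l/l!. \tag{18}$$

*Step 5: Targets that are not hot leave quickly.* Call a block $m<n$ a *stall* if it serves a target $q\ne p$ that is not hot, none of its rounds has an exhausted scale, and $q$ remains awake at its end.

Within a block that serves a target $q\neq p$ that is not hot, consider

$$\sum_{t'\ge k:\ n(t')=m}\big|\pi_k^{(q)}[t']\big|.$$

This is a nonnegative supermartingale that starts at or below $\theta$. It bounds the mass that $\pi_k^{(q)}$ gives to due times in block $m$. By the maximal inequality, it exceeds $1/4$ with probability at most $4\theta$. Lemma 4d) now yields

$$\mathbf Q(m\text{ is a stall}\mid\mathcal F_{mK})\le4\theta+(1-\alpha/16)^h\le5\theta.$$

Successive conditioning and a union bound give

$$\mathbf Q(I\text{ contains at least }l\text{ stalls})\le(5\theta\,\#I)^l/l!. \tag{19}$$

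*Step 6: The queue.* Let $N_m$ be the queue length in block $m$, before the head is removed. Suppose $p$ is in the queue in block $n$ but is not served. Then $N_n\ge2$.

Let $n_1\le n$ be the earliest block with $N_{n_1}\ge2+(n-n_1)/2$, and put $N=N_{n_1}$. Let $n_0$ be the block in which the target at the head in block $n_1$ last joined the queue. All $N$ members joined during $[n_0,n_1]$. Also $N_{n_0}\ge n_1-n_0+1$, because that target waited behind $n_1-n_0$ others.

If $n_0<n_1$, the minimality of $n_1$ gives

$$n_1-n_0+1<2+\frac{n-n_0}2\le N+\frac{n_1-n_0}2.$$

So in all cases $n_1-n_0\le2N-2$. Since $n-n_1\le2N-4$, we obtain $n-n_0\le4N-6$.

Put $b=N-1$, and let $I_b$ be the set of blocks in $[n-4b+1,n]$. This interval contains $[n_0-1,n]$. At least $b$ of the $N$ members differ from $p$. Each of them joined either on waking or after remaining awake through the preceding block. Outside $X$, each was therefore hot in $I_b$ or was served in a stall in $I_b$.

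Consequently, the event in (18) or (19) occurs for $I_b$ with $l=\lceil b/2\rceil$. Since $\#I_b\le8l$, each of these events has probability at most $(40e\theta)^l$. Summing over $b$ gives

$$\mathbf Q(N_n\ge2,\ X\text{ fails})\le4\sum_{l\ge1}(40e\theta)^l<1/4. \tag{20}$$

By (16), (17), and (20), the probability in (15) is at least $1/2$. □

The next section needs the following by-product of the proof.

*Corollary 1:* For every model and horizon, $J^\circ\ge\theta^2J_{\rm LP}/2$.

*Proof:* With noise-free sensors, take $K=1$ and use the following one-slot round. Condition $\pi_k$ on the observed state and predict one step. Draw a due time from the result, condition on it, and sleep until that time. The outcome is the observed state together with the due time.

Lemma 4a) and b) hold for this round. Oversleeping has $\mathbf Q$-probability zero, and there are no stalls or exhausted scales. Steps 1, 4, and 6 then give the claim. □

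## IV. Worst-Case Examples

Both examples use $w_k=1$. Discounting with $\beta^T\ge1/2$ changes their values by at most a factor of two.

### A. The Factor $\log\log P$ Is Necessary

*Theorem 2:* Fix $0<\eta<1/2$. There is $c_\eta>0$ such that, for all sufficiently large $P$, some $P$-target model has

$$J^\circ\ge c_\eta(\log\log P)\,J^*>0,$$

although every sensor reports the true state with probability at least $1-\eta$.

*Proof:* Let $D$ be a large even integer and $P=D^{D+1}$. Other values of $P$ are handled by adding targets with zero reward.

*1) Model:* Each target has its own complete $D$-ary tree of height $D+1$. Every node at depths $1,\dots,D$ is independently *marked* with probability $1/D$. The root is *alive*, and a marked node is alive if its parent is. The *level* of a leaf is the depth of its deepest alive ancestor.

Let $T=2P$. Target $p$ passes through its $P$ leaves from left to right, one per slot, starting at time $p-1$. Its state is $(k,d)$, where $d$ is the current level. Outside this period, $d=0$. The state is Markov: given the past, the next level depends only on the current state and on marks not previously encountered. The reward is one at level $D$ and zero otherwise.

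The sensor reports $(k,\max(d-\xi,0))$, where $\Pr(\xi=j)=(1-\eta)\eta^j$ for $j\ge0$. It is correct with probability at least $1-\eta$. Since $\xi$ is memoryless,

$$\Pr(y\mid\text{level }d+1)\ge\eta\Pr(y\mid\text{level }d). \tag{21}$$

*2) Noise-Free Reward:* Keep each target with probability $1/(D(D+1))$. For a kept target, observe the first leaf below each child of every alive node. This rule is causal, because the first leaf of a node reveals whether the node is alive.

Each depth $0,\dots,D$ has one alive node in expectation. A kept target thus uses at most $D(D+1)$ expected looks and earns $D$ in expectation. The starting times are distinct, so each slot has at most one expected look. Lemma 1 and Corollary 1 give

$$J^\circ\ge\frac{\theta^2P}{2(D+1)}. \tag{22}$$

*3) Reward With Noise:* Fix a policy and a target. For a node $v$, let $\nu$ be the number of looks at leaves of its subtree. For $0\le d\le D$, let $\omega_d$ be the average, over nodes $v$ of depth $d+1$, of

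$$\Pr(\nu\ge1\mid\text{the parent of }v\text{ is alive}).$$

The expected reward from the target is $D\omega_D$.

For $d<D$, let $\Pr_0$ and $\Pr_1$ condition on the parent being alive and on $v$ being unmarked or marked, respectively. Nothing in the subtree of $v$ affects the history before the first look there. Thus $\Pr_0(\nu\ge1)=\Pr_1(\nu\ge1)$. We claim that

$$\Pr\nolimits_1(\nu=j)\ge(\eta/2)^j\Pr\nolimits_0(\nu=j). \tag{23}$$

To see this, condition on the policy's coins, on the other targets and their sensor noise, and on the measurements of this target before $v$. A complete sequence of $j$ measurements in $v$ then determines the $j$ look times. Under $\Pr_0$, all levels in $v$ equal $d$. Under $\Pr_1$, the levels at those $j$ times all equal $d+1$ with probability at least $(1-1/D)^j\ge2^{-j}$. Applying (21) and summing over sequences proves (23).

Let $m$ be the largest integer with $8m(2/\eta)^m\le D$. For large $D$, we have $1\le m\le D/2$ and $m=\Theta_\eta(\log D)$.

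The number $\omega_{d+1}$ is the average over $v$ of the $\Pr_1$-expected fraction of children of $v$ that receive a look. If $\nu\le m$, this fraction is at most $1/2$. With a bar denoting the average over $v$, (23) gives

$$\omega_d-\omega_{d+1}\ge\tfrac12(\eta/2)^m\ \overline{\Pr\nolimits_0(1\le\nu\le m)}.$$

In particular, $\omega_d$ is nonincreasing. The quantity $\chi_d=\overline{\mathbf E_0\nu}$ therefore satisfies

$$\chi_d\ge\omega_d,\qquad \chi_d\ge m\big[\omega_d-2(2/\eta)^m(\omega_d-\omega_{d+1})\big]. \tag{24}$$

If $\omega_{D/2}\ge m\omega_D$, summing the first inequality over $d<D/2$ gives $\sum_d\chi_d\ge mD\omega_D/2$. Otherwise, summing the second over $D/2\le d<D$ gives

$$\sum_d\chi_d\ge m\big[D/2-2m(2/\eta)^m\big]\omega_D\ge mD\omega_D/4.$$

Each leaf lies below at most one unmarked node of depth at most $D$ with an alive parent. The expected number of looks at the target is thus at least

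$$\sum_{d<D}D^{d+1}D^{-d}(1-1/D)\chi_d\ge\frac{(D-1)m}4\,D\omega_D.$$

There are $2P$ looks in total, so $J^*\le8P/((D-1)m)$. Comparison with (22) gives $J^\circ/J^*\ge\theta^2m/48$. Finally, $\log D\sim\log\log P$. □

### B. Hardness Without Observability

We use the following published result.

*Result 1 [15]:* For every $\epsilon>0$, it is NP-hard to approximate the clique number, and hence the independence number, of a $P$-vertex graph within $P^{1-\epsilon}$.

*Theorem 3:* For every $\epsilon>0$, approximating $J^*$ within $P^{1-\epsilon}$ is NP-hard, with $T\le P^2$, in each of the following cases.

a) Each sensor is deterministic, and each measurement arises from at most four states.

b) Each sensor is $P^{-2}$-observable.

*Remark:* The sensors in a) are $1/4$-decodable in the sense of [1]. Unless $\mathsf P=\mathsf{NP}$, decodability therefore cannot replace observability in the value approximation of Theorem 1. Under the same assumption, b) shows that its factor must contain a power of $1/\gamma$. ○

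*Proof:* Take a graph with $P$ vertices and independence number $a$. Create one slot per edge, then one slot per vertex, and then a final slot.

Target $q$ holds a secret bit that equals one with probability $1/P$. In the slots of its incident edges and in its own vertex slot, it displays binary shares. These are uniform subject to their sum modulo two being the secret. In other slots its share is zero.

The state consists of the time, the secret, the running parity, and the current share. The sensor reports the time and the current share. In case b), it instead reports the entire state, using separate symbols, with probability $P^{-2}$. The reward is the secret in the final slot and zero earlier.

A policy can read all shares of the targets in a maximum independent set. It can then choose a target with secret one if that set contains any. Hence

$$J^*\ge1-(1-1/P)^a\ge a/(2P).$$

For the converse, call $q$ *exposed* if, before the final slot, all its shares have been read or its state has been reported. Any proper subset of the shares is uniform. So the history before exposure is independent of the secret of $q$. Whether the next look exposes $q$ depends only on that history and the sensor's coin. Thus each of the events "$q$ is exposed" and "$q$ is unexposed and chosen last" is independent of that secret. It follows that

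$$J_\mu\le\big(\mathbf E[\text{number of exposed targets}]+1\big)/P.$$

The targets whose shares were all read form an independent set, because adjacent targets share a slot. The expected number of full-state reports is at most one. Therefore $J^*\le(a+2)/P\le3a/P$. So $PJ^*$ determines $a$ within a factor of six, and Result 1 applies. □

## V. Conclusion

For nonnegative rewards and sensors with a fixed observability constant, beam scheduling does not require frozen estimates or slow targets. A noise-free linear program, one filter per target, and a queue come within $O(\log\log P)$ of the noise-free optimum. When the observability constant is below one, this order cannot be improved in the worst case. Without observability, even a factor $P^{1-\epsilon}$ for the optimal value is NP-hard to achieve.

Three questions remain. Theorem 2 compares $J^*$ with $J^\circ$, so it does not exclude an efficient constant-factor approximation of $J^*$ itself. Its state spaces grow with $P$, and we do not know whether $J^\circ/J^*$ is bounded for one fixed observable sensor matrix. Finally, we have not determined the best power of $1/\gamma$.
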